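# The Telltale Overlap: Detecting Any Planted Pattern in Bernoulli Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much Bernoulli noise does it take to hide a pattern? For an arbitrary graph planted in a random graph, the answer is known when the noise is dense. For sparse noise it has been known only for particular families of graphs. We determine the threshold for every graph, and more generally for every finite class of patterns. It is governed by a number $\kappa$, computed from the overlap of two independent random patterns. A fully planted pattern is detectable at noise level $p\le 1/2$ if $p\ll\kappa$, and undetectable if $p\gg\kappa$, with no logarithmic loss. The same number settles the sparse and the critical regime of Elimelech and Huleihel for all graphs, the latter on the polynomial scale. For all remaining noise parameters we give a variational formula which is tight up to constants. The proofs rest on a converse to the second moment method.

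## 1 Introduction

A miner who finds nothing in a noisy dataset would like to know why. The method may have been too weak, or the noise may have hidden the pattern from every method. Telling these cases apart requires the noise level at which detection becomes impossible.

This level has mostly been computed one shape at a time. Elimelech and Huleihel [7] pose the problem for an arbitrary graph $\Gamma$. A random copy of $\Gamma$ is placed among $n$ vertices. Its edges appear with probability $q$, and all other edges with probability $p<q$. They solve the case of constant $p$ and $q$. For $p=\Theta(n^{-\alpha})$ they study the *sparse regime* $q-p=\Theta(p)$ and the *critical regime* $q=1-o(1)$. There, their bounds match for many graphs, but not for all.

Hess, Piatkowski and Morik [8] bound the probability that a tile arises from Bernoulli noise, in order to control false discoveries in Boolean matrix factorization. Their *density bound* takes a union over all tiles of a given size. Their *coherence bound* inspects only a fragment which a dense tile must contain, namely two columns with a large inner product. We consider fragments of every shape and size. Adding up their contributions yields the moments of a single inner product, the overlap $Z$ of two independent random patterns. Put
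$$\kappa=\max_{j\ge1}\Big(\mathbb E\tbinom Zj\Big)^{1/j},\qquad \theta=\frac{(q-p)^2}{p(1-p)} .$$
For $q=1$ and every graph $\Gamma$, we prove that the smallest possible sum $R$ of the two error probabilities satisfies
$$1-2\sqrt{\theta\kappa}\ \le\ R\ \le\ \frac{8}{\sqrt{\theta\kappa}} .$$
The left inequality is the classical second moment bound. The right one is, to our knowledge, new. In detail, we provide:

- a converse to the second moment method for every finite class of patterns (Theorem 3.2);
- the threshold of every planted graph in the sparse and the critical regime (Corollary 4.1);
- a characterization up to constants for all $p<q$ (Theorem 5.1), with a simpler form for cliques and for tiles of any shape (Corollary 5.1).

The results are information-theoretic. We claim neither efficient tests nor sharp constants.

## 2 Background

Let $\Omega$ be a finite set of *cells*, such as the entries of a matrix or the edges of $K_n$. We identify subsets of $\Omega$ with binary vectors. For $S\subseteq\Omega$, the *thinning* $S_\varepsilon$ keeps each cell of $S$ independently with probability $\varepsilon$. The noise is $N=\Omega_p$, where $0<p<1$, and it is independent of whatever is planted. We write $\omega=p/(1-p)$. A *down-set* is a family of sets which is closed under taking subsets.

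### 2.1 Planted Patterns

Let $\mathcal C$ be a nonempty class of nonempty subsets of $\Omega$, called patterns, and let $p<q\le1$. Under the null hypothesis we observe $N$. Under the alternative, the cells of an unknown $S\in\mathcal C$ are present with probability $q$ instead of $p$. In the terms of [8], $p$ is the positive and $1-q$ the negative noise. Equivalently, we observe $N\cup S_\varepsilon$, where
$$\varepsilon=\frac{q-p}{1-p},\qquad\text{so that}\qquad\theta=\frac{\varepsilon^2}{\omega}.$$

The *risk* $R$ is the minimum, over randomized tests, of the false alarm probability plus the largest probability of missing a pattern. For a random set $H$, let
$$r(H)=1-d_{TV}(N\cup H,\,N).$$
This is the least sum of error probabilities for testing $N$ against $N\cup H$. By the minimax theorem for finite games,
$$R=\max_\pi\, r(S_\varepsilon),\tag{2.1}$$
where $S$ is drawn from a prior $\pi$ on $\mathcal C$.

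## 3 Bounding the Risk of Detection

**Definition 3.1 (Coherence).** Let $H$ be a random set and $H'$ an independent copy. Put
$$M_j(H)=\sum_{|F|=j}\mathbb P(F\subseteq H)^2=\mathbb E\binom{|H\cap H'|}{j},\qquad \kappa(H)=\max_{j\ge1}M_j(H)^{1/j}.$$
The *coherence* $\kappa$ of the class $\mathcal C$ is the minimum of $\kappa(S)$ over all priors on $\mathcal C$.

Thinning scales the coherence, $\kappa(H_\lambda)=\lambda^2\kappa(H)$. Each $M_j$ is convex in the prior, and $r$ is concave. Hence, if a group of permutations of $\Omega$ acts transitively on $\mathcal C$, the uniform prior attains both $\kappa$ and (2.1). This applies to the copies of a graph and to the tiles of a given shape.

### 3.1 Incoherent Patterns Are Hidden

We first record the standard bound [2, 10] in our notation.

**Theorem 3.1.** *Every random set satisfies $r(H)\ge1-2\sqrt{\kappa(H)/\omega}$. In particular, $R\ge1-2\sqrt{\theta\kappa}$.*

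*Proof.* We may assume $\kappa(H)\le\omega/4$. The likelihood ratio of $N\cup H$ at $x$ is $\mathbb E[p^{-|H|}\mathbf 1(H\subseteq x)]$. The $\chi^2$-divergence from $N$ is therefore
$$\mathbb E\,p^{-|H\cap H'|}-1=\sum_{j\ge1}M_j(H)\,\omega^{-j}\le\frac{4\kappa(H)}{3\omega}.$$
Now use $d_{TV}\le\frac12\sqrt{\chi^2}$. The second claim follows from (2.1) and $\kappa(S_\varepsilon)=\varepsilon^2\kappa(S)$. ∎

### 3.2 Hidden Patterns Are Incoherent

A large second moment may be caused by rare events, so it does not by itself provide a test. We use monotonicity to get around this. If a monotone test misses a pattern, then it misses all weakened versions of that pattern in the same noise. A signed count of fragments, however, cannot be small at all these strengths at once.

**Lemma 3.1.** *Let $H$ be a random set and $0<\tau<1$. There is a down-set $\mathcal D$ with $\mathbb P(N\notin\mathcal D)\le\tau$ such that the function $h(A)=\mathbb P(N\cup A\in\mathcal D)$ satisfies*
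$$\mathbb E\Big[h(H)\Big(\sum_{F\subseteq H,\,|F|=j}w_F\Big)^2\Big]\le\frac{(16\omega)^j}{\tau}\sum_{|F|=j}w_F^2\tag{3.1}$$
*for all $j\ge1$ and all real weights $w_F$. Consequently,*
$$\sum_{|F|=j}\big(\mathbb E[h(H)\mathbf 1(F\subseteq H)]\big)^2\le\frac{(16\omega)^j}{\tau}\,\mathbb E\,h(H).\tag{3.2}$$
*Every permutation of $\Omega$ which preserves the law of $H$ preserves $\mathcal D$.*

*Proof.* For $t\in[p,1]$, let $X_t$ agree with $N$ outside $H$, and let it contain each cell of $H$ independently with probability $t$. Its likelihood ratio with respect to $N$ is
$$L_t(x)=\mathbb E\prod_{i\in H}\Big(\frac tp\Big)^{x_i}\Big(\frac{1-t}{1-p}\Big)^{1-x_i},$$
which is nondecreasing in $x$. Write $\langle\cdot\rangle$ for the average over $t\in[p,1]$. Put $L=\langle L_t\rangle$ and $\mathcal D=\{x:L(x)\le1/\tau\}$. This is a down-set with the claimed symmetry. Markov's inequality gives $\mathbb P(N\notin\mathcal D)\le\tau$.

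Consider the signed fragment count
$$f(x)=\sum_{|F|=j}w_F\prod_{i\in F}(x_i-p).$$
Its terms are orthogonal under the law of $N$, so
$$\big\langle\mathbb E[f(X_t)^2\mathbf 1(X_t\in\mathcal D)]\big\rangle=\mathbb E[f(N)^2L(N)\mathbf 1(N\in\mathcal D)]\le\frac{(p(1-p))^j}{\tau}\sum_Fw_F^2 .\tag{3.3}$$

Now fix $N$ and $H$ with $N\cup H\in\mathcal D$. Since $X_t\subseteq N\cup H$, we have $X_t\in\mathcal D$ for every $t$. The conditional mean
$$g(t)=\mathbb E[f(X_t)\mid N,H]=\sum_Fw_F\,(t-p)^{|F\cap H|}\prod_{i\in F\setminus H}(N_i-p)$$
is a polynomial of degree at most $j$. Its coefficient of $t^j$ is $W=\sum_{F\subseteq H}w_F$, whatever the noise is. Projecting $g$ onto the Legendre polynomial of degree $j$ on $[p,1]$ gives
$$\langle g^2\rangle\ge\frac{W^2(1-p)^{2j}}{(2j+1)\binom{2j}{j}^2}\ge W^2\Big(\frac{1-p}4\Big)^{2j}.$$
By Jensen's inequality, the left side of (3.3) is thus at least $((1-p)/4)^{2j}\,\mathbb E[h(H)W^2]$. This proves (3.1).

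For (3.2), choose $w_F=\mathbb E[h(H)\mathbf 1(F\subseteq H)]$. Then $\sum_Fw_F^2=\mathbb E[h(H)W]$. By Cauchy–Schwarz, the square of this number is at most $\mathbb E\,h(H)\cdot\mathbb E[h(H)W^2]$. Apply (3.1) and cancel. ∎

The lemma turns the failure of all tests into a prior of small coherence.

**Theorem 3.2.** *Suppose that $R\ge\eta>0$.*

1. *If $q=1$, then $\theta\kappa\le64\,\eta^{-2}$.*
2. *For every $q$, we have $\theta\kappa\le2^{21}\eta^{-5}\,q/p$.*
3. *Let $p\le\frac12$ and $0<\xi\le\frac12$, and let all patterns have at most $s$ cells. If $1-\varepsilon\le\xi\eta^2/64$, then $\kappa\le2^{17}\eta^{-5}s^{\xi}\omega^{1-\xi}$.*

*Proof.* Let $\pi$ attain (2.1). Apply Lemma 3.1 to $H=S_\varepsilon$ with $\tau=\eta/2$. The test which rejects outside $\mathcal D$ has error sum at least $\eta$, so
$$\mathbb E\,h(H)\ge\eta/2 .$$
Call a fixed pattern $S$ *quiet* if $\mathbb E\,h(S_\varepsilon)\ge\eta/4$. As $h\le1$, the quiet patterns have $\pi$-probability at least $\eta/4$. Let $\pi'$ be $\pi$ conditioned on them, and let $M_j'$ denote $M_j(S)$ under $\pi'$.

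*Part 1.* Here $H=S$. Reweight $\pi$ by $h(S)/\mathbb E\,h(S)$. By (3.2), the new prior satisfies
$$M_j\le\frac{(16\omega)^j}{\tau\,\mathbb E\,h(S)}\le\frac4{\eta^2}(16\omega)^j$$
for all $j$. Hence $\kappa\le64\omega/\eta^2$, and $\theta=1/\omega$.

*Part 2.* Let $S'\sim\pi'$ and $w_F=\mathbb P(F\subseteq S')$. Then
$$\sum_Fw_F^2=M_j',\qquad W:=\sum_{F\subseteq H}w_F=\mathbb E_{S'}\binom{|H\cap S'|}j .$$
Fix two quiet patterns $S,S'$, and put $Z=|S\cap S'|$ and $Y=|S_\varepsilon\cap S'|$.

If $\varepsilon Z<32j/\eta$, then $\binom Zj\le(eZ/j)^j\le(87/(\eta\varepsilon))^j$.

Otherwise, Chebyshev's inequality gives $\mathbb P(Y<\varepsilon Z/2)\le4/(\varepsilon Z)\le\eta/8$. When $Y\ge\varepsilon Z/2$ we have $Y\ge2j$, so $\binom Yj\ge(Y/2)^j/j!\ge(\varepsilon/4)^j\binom Zj$. As $S$ is quiet,
$$\mathbb E\Big[h(S_\varepsilon)\binom Yj\Big]\ge\frac\eta8\Big(\frac\varepsilon4\Big)^j\binom Zj .$$

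Thus either $M_j'\le2(87/(\eta\varepsilon))^j$, or pairs of the second kind contribute at least half of $M_j'$. In the latter case, (3.1) and $h\le1$ yield
$$\frac{\eta^2}{64}\Big(\frac\varepsilon4\Big)^jM_j'\le\mathbb E[h(H)W]\le\Big(\frac2\eta(16\omega)^jM_j'\Big)^{1/2},$$
that is, $M_j'\le2^{13}\eta^{-5}(256/\theta)^j$. It follows that
$$\kappa\le\max\Big\{\frac{174}{\eta\varepsilon},\ \frac{2^{21}}{\eta^5\theta}\Big\}.$$
The claim follows from $\theta/\varepsilon=(q-p)/p\le q/p$.

*Part 3.* Fix quiet patterns $S,S'$ with $Z=|S\cap S'|\ge j$. Thin them independently and put $Y=|S_\varepsilon\cap S'_\varepsilon|$. Markov's inequality, applied to $Z-Y$, gives
$$\mathbb P\big(Y<(1-\xi)Z\big)\le2(1-\varepsilon)/\xi\le\eta^2/32 .$$
Let $i=\lceil(1-\xi)j\rceil$. If $Y\ge(1-\xi)Z$, then $Y\ge i$ and
$$\binom Yi\ge\Big(\frac Z{2j}\Big)^i\ge2^{-j}s^{-\xi j}\Big(\frac Zj\Big)^j\ge(2es^\xi)^{-j}\binom Zj .$$
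Moreover, $\mathbb E[h(S_\varepsilon)h(S'_\varepsilon)]\ge\eta^2/16$. Averaging over the patterns and using (3.2) with $i$ in place of $j$, we obtain
$$\frac{\eta^2}{16}\cdot\frac{\eta^2}{32}\,(2es^\xi)^{-j}M_j'\le\mathbb E\Big[h(H)h(H')\binom{|H\cap H'|}i\Big]\le\frac2\eta(16\omega)^i .$$
Since $\omega\le1$, this gives $M_j'\le2^{10}\eta^{-5}(32e\,s^\xi\omega^{1-\xi})^j$. Take $j$-th roots. ∎

## 4 Theoretical Comparison with Subgraph Criteria

Let $\mathcal C$ consist of the copies of a graph $\Gamma$ in $K_n$, where $n\ge3$. Write $c(F,\Gamma)$ for the number of copies of $F$ in $\Gamma$. A fixed copy of $F$ lies in a uniform pattern with probability $c(F,\Gamma)/c(F,K_n)$. Therefore
$$\kappa=\max_{j\ge1}\Big(\sum_{F}\frac{c(F,\Gamma)^2}{c(F,K_n)}\Big)^{1/j},\tag{4.1}$$
where $F$ runs over the isomorphism types of graphs with $j$ edges and no isolated vertices. The same formula holds for bipartite graphs, and hence for tiles.

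A union bound excludes a fragment $F$ from the noise when $c(F,K_n)p^j$ is small. The whole tile is the fragment behind the density bound of [8], and a pair of its columns is the fragment behind the coherence bound. Formula (4.1) also rewards a fragment for occurring often in the pattern, and it pools all shapes of the same size.

We now compare $\kappa$ with familiar parameters. Let $\Gamma$ have $s$ edges and maximum degree $\Delta$, and let $\rho$ be the largest ratio of edges to vertices in a subgraph. Put
$$B=\frac{s^2}{n^2}+\frac{\Delta^2}n+\rho,\qquad \Lambda=\lceil\ln n\rceil .$$
Let $\kappa_c$ be defined as in (4.1), using connected graphs $F$ only.

**Lemma 4.1.** *We have $\kappa_c\le\kappa\le2e^5\kappa_c$ and $\kappa\le8e^{11}B$. If $B\ge3\Lambda$, then $\kappa\ge B/(3e^2\Lambda)$.*

*Proof.* Let $S$ be uniform, and let the edge set $F$ span $v\le2|F|$ vertices. Then $\mathbb P(F\subseteq S)$ is the number of embeddings of $F$ into $\Gamma$, divided by the falling factorial $(n)_v$. Since $(n/e)^v\le(n)_v\le n^v$, the components $F_i$ of $F$ satisfy
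$$\mathbb P(F\subseteq S)\le e^{2|F|}\prod_i\mathbb P(F_i\subseteq S).$$
For $y>0$, it follows that
$$\sum_{j\ge1}(y/e^4)^jM_j(S)\le\exp\Phi(y),\qquad\Phi(y)=\sum_{F\ne\emptyset\text{ connected}}y^{|F|}\,\mathbb P(F\subseteq S)^2 .$$
Hence $\Phi(y)\le1$ implies $\kappa\le e^5/y$. The choice $y=1/(2\kappa_c)$ proves $\kappa\le2e^5\kappa_c$, and $\kappa_c\le\kappa$ is clear.

Next take $y=1/(8e^6B)$. The number $\Phi(y)$ is the expected sum of $y^{|F|}$ over connected $F\subseteq S\cap S'$. Each such $F$ has a spanning tree, and $v$ vertices span at most $\rho v$ edges of $S$. Summing over trees $T$ in $K_n$ with $v(T)\ge2$ vertices gives
$$\Phi(y)\le\sum_Ty^{v(T)-1}(1+y)^{\rho v(T)}\,\mathbb P(T\subseteq S)^2 .$$
There are $\binom nvv^{v-2}\le e^v(n)_v$ trees with $v$ vertices. Each has at most $2s\Delta^{v-2}$ embeddings into $\Gamma$. Also $(1+y)^\rho\le e$. Thus
$$\Phi(y)\le4e^6\,\frac{ys^2}{n^2}\sum_{v\ge2}\Big(\frac{e^3y\Delta^2}n\Big)^{v-2}\le1,$$
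which proves $\kappa\le8e^{11}B$.

For the lower bound we use three fragments.

- Single edges give $\kappa\ge s^2/n^2$.
- If $\Delta\ge\Lambda$, stars with $\Lambda$ edges give $M_\Lambda\ge\binom\Delta\Lambda^2\big/\big(n\binom{n-1}\Lambda\big)\ge n^{-1}\big(\Delta^2/(en\Lambda)\big)^\Lambda$. So $\kappa\ge\Delta^2/(e^2n\Lambda)$.
- If $\rho\ge\Lambda$, take a subgraph of $S$ with $v$ vertices and $\rho v$ edges. It lies in $S'$ with probability at least $n^{-v}$. So $M_{v\Lambda}\ge n^{-v}(\rho/\Lambda)^{v\Lambda}$, and $\kappa\ge\rho/(e\Lambda)$.

If $B\ge3\Lambda$, the largest of its three terms is at least $\Lambda$. The corresponding estimate then applies, since $\Delta\ge\Delta^2/n$. ∎

**Corollary 4.1.** *Let $\Gamma=\Gamma_n$ be any sequence of graphs with at least one edge and at most $n$ vertices, and let $p\le1/2$.*

1. *(Full planting.) Let $q=1$. Then $R\to1$ if $\kappa/p\to0$, and $R\to0$ if $\kappa/p\to\infty$.*
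2. *(Critical regime.) Let $q=1-o(1)$ and $p=\Theta(n^{-\alpha})$. Then $R\to1$ if $\kappa/p\to0$, and $R\to0$ if $\kappa/p\ge n^\gamma$ for a fixed $\gamma>0$.*
3. *(Sparse regime.) Let $q-p=\Theta(p)$. Then $R\to1$ if $p\kappa\to0$, and $R\to0$ if $p\kappa\to\infty$. In particular, $R\to1$ if $pB\to0$, and $R\to0$ if $pB/\ln n\to\infty$.*

*Proof.* In the first two cases $\theta=\Theta(1/p)$. In the third, $\theta=\Theta(p)$ and $q/p=O(1)$. The criteria in terms of $\kappa$ for $R\to1$ follow from Theorem 3.1. Those for $R\to0$ follow from parts 1, 3 and 2 of Theorem 3.2, respectively. In the critical regime, use $s\le n^2$ and fix $\xi$ with $(2+\alpha)\xi<\gamma$. The statements about $B$ follow from Lemma 4.1. ∎

In the sparse regime, three parameters of $\Gamma$ thus locate the threshold within a logarithmic factor. In the critical regime, repeated fragments matter too. For example, let $\Gamma$ consist of $\lfloor\sqrt n\rfloor$ disjoint triangles. Its connected fragments are edges, two-edge paths and triangles, so Lemma 4.1 gives $\kappa=\Theta(n^{-2/3})$. Counting edges requires $p=O(n^{-1})$, and the union bound over copies of $\Gamma$ requires $p=O(n^{-5/6})$.

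## 5 Integration of Arbitrary Negative Noise

When $p\ll q\ll1$, the product $\theta\kappa$ can mislead. A class consisting of one single cell has $\kappa=1$ and $R\ge1-q$, however large $\theta$ is. We must discount fragments which rarely survive the thinning.

**Definition 5.1 ($\varepsilon$-sample).** An *$\varepsilon$-sample* of $\mathcal C$ is a random set obtained in two steps. First draw $S$ from some prior. Then draw a set whose law has density at most $2$ with respect to the law of $S_\varepsilon$. Put
$$\varepsilon^*=\sup\{\varepsilon\in(0,1]:\text{some $\varepsilon$-sample $H$ has }\kappa(H)\le\omega\}.$$

Thinning an $\varepsilon$-sample by $\lambda$ gives a $\lambda\varepsilon$-sample. So $\varepsilon^*>0$, and every positive $\varepsilon<\varepsilon^*$ has the defining property. The next lemma shows that the constant $2$ is immaterial. It uses independent copies in the manner of Bollobás and Thomason [4].

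**Lemma 5.1.** *Fix a set $S$ and $a,b\in(0,1)$. Put $t=\lceil\ln(2/a)/b\rceil$, and let $0<\lambda\le1/t$. Let $u$ be a $[0,1]$-valued function with $\mathbb E\,u(S_\varepsilon)\ge a$. Then there is a $[0,1]$-valued function $v$ with $\mathbb E\,v(S_{\lambda\varepsilon})\ge1-b$ such that, for all $F$,*
$$\mathbb E[v(S_{\lambda\varepsilon})\mathbf 1(F\subseteq S_{\lambda\varepsilon})]\le\frac{2t}a\,(t\lambda)^{|F|}\,\mathbb E[u(S_\varepsilon)\mathbf 1(F\subseteq S_\varepsilon)].$$

*Proof.* Write $S_\varepsilon$ as a union of independent copies $A_1,\dots,A_t$ of $S_{\varepsilon'}$, where $(1-\varepsilon')^t=1-\varepsilon$. Then $\varepsilon'\ge\varepsilon/t$. Call $A_i$ *bad* if $\mathbb E[u(S_\varepsilon)\mid A_i]<a/(2t)$, and let $\beta$ be the probability of this event. Splitting according to whether some $A_i$ is bad gives $a\le(1-\beta)^t+a/2$. Hence $\beta\le b$.

Thin $A_1$ by $\lambda\varepsilon/\varepsilon'\le t\lambda$ to obtain a copy $A$ of $S_{\lambda\varepsilon}$. Put $v(A)=\mathbb P(A_1\text{ is not bad}\mid A)$. The left side of the claimed inequality is at most $(t\lambda)^{|F|}\,\mathbb P(F\subseteq A_1,\ A_1\text{ is not bad})$. Now bound the indicator that $A_1$ is not bad by $(2t/a)\,\mathbb E[u(S_\varepsilon)\mid A_1]$, and use $A_1\subseteq S_\varepsilon$. ∎

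**Theorem 5.1.** *For every $\eta\in(0,1)$ there is $c\in(0,1)$, depending only on $\eta$, such that for all $\mathcal C$, $p$ and $q$,*
$$\varepsilon\le c\,\varepsilon^*\ \Longrightarrow\ R\ge1-\eta,\qquad\qquad\varepsilon\ge\varepsilon^*/c\ \Longrightarrow\ R\le\eta .$$

*Proof.* Put $\varepsilon_0=\varepsilon^*/2$, and let $H$ be an $\varepsilon_0$-sample with $\kappa(H)\le\omega$. For each $S$, apply Lemma 5.1 with $u$ equal to half the density, $a=1/2$ and $b=\eta/2$. Reweight the joint law of $S$ and $S_{\lambda\varepsilon_0}$ by $v$, and normalize. The resulting set $\tilde H$ is within total variation distance $\eta/2$ of $S_{\lambda\varepsilon_0}$, and
$$\mathbb P(F\subseteq\tilde H)\le4t\,(t\lambda)^{|F|}\,\mathbb P(F\subseteq H).$$
So $\kappa(\tilde H)\le16t^4\lambda^2\omega$. By Theorem 3.1 and (2.1), the risk at strength $\lambda\varepsilon_0$ is at least $1-\eta/2-8t^2\lambda$. This is at least $1-\eta$ for all $\lambda\le\eta/(16t^2)$.

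Conversely, suppose that $R\ge\eta$ at strength $\varepsilon$. Take $H$, $h$ and $\pi'$ from the proof of Theorem 3.2. For each quiet $S$, apply Lemma 5.1 with $u=h$, $a=\eta/4$ and $b=1/2$. Draw $S\sim\pi'$, and then draw $\tilde H$ with density $v/\mathbb E\,v\le2$ with respect to $S_{\lambda\varepsilon}$. This is a $\lambda\varepsilon$-sample, and
$$\mathbb P(F\subseteq\tilde H)\le\frac{64t}{\eta^2}\,(t\lambda)^{|F|}\,\mathbb E[h(H)\mathbf 1(F\subseteq H)].$$
By (3.2), $\kappa(\tilde H)\le2^{17}\eta^{-5}t^4\lambda^2\omega$. This is at most $\omega$ for some $\lambda>0$ depending only on $\eta$. Hence $\lambda\varepsilon\le\varepsilon^*$, and any $c<\lambda$ gives the second implication. ∎

### 5.1 Tiles and Cliques

Let $\mathcal C$ be the class of all $k\times l$ tiles in an $m\times n$ matrix, or the class of all $k$-cliques in $K_n$. Here the optimization over samples can be removed. With $S'$ uniform in $\mathcal C$, put
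$$G_\varepsilon(A)=\mathbb E\,(1+\varepsilon/\omega)^{|A\cap S'|}=\sum_{F\subseteq A}(\varepsilon/\omega)^{|F|}\,\mathbb P(F\subseteq S').$$
The base $1+\varepsilon/\omega$ equals $q/p$. Let $\varepsilon^\circ$ be the supremum of those $\varepsilon\in(0,1]$ for which $G_\varepsilon(S_\varepsilon)\le2$ with probability at least $1/2$. By symmetry, this does not depend on $S$.

**Corollary 5.1.** *For tiles and cliques, $\varepsilon^\circ/\varepsilon^*$ lies between two positive absolute constants. Thus Theorem 5.1 holds with $\varepsilon^\circ$ in place of $\varepsilon^*$.*

*Proof.* Let $S$ be uniform. For $\varepsilon<\varepsilon^\circ$, condition $S_\varepsilon$ on $G_\varepsilon(S_\varepsilon)\le2$. This gives an $\varepsilon$-sample $H$ with $\mathbb P(F\subseteq H)\le2\varepsilon^{|F|}\mathbb P(F\subseteq S)$. Hence
$$\sum_{j\ge1}M_j(H)\,\omega^{-j}\le2\,\mathbb E[G_\varepsilon(H)-1]\le2 .$$
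So $\kappa(H)\le2\omega$. Thinning by $1/2$ shows that $\varepsilon^*\ge\varepsilon^\circ/2$.

Conversely, let $\varepsilon=c\,\varepsilon^*$, with $c$ from Theorem 5.1 for $\eta=1/2$. Then $R\ge1/2$. Apply Lemma 3.1 to $S_{\varepsilon/2}$ with $\tau=1/4$. As $\mathcal D$ is symmetric, $\mathbb E\,h(S_\varepsilon)\ge1/4$ for every $S$.

For $F\subseteq S$, put $u(F)=\mathbb E\,h(F\cup S_{\varepsilon/2})$. Any two patterns containing $F$ are related by a symmetry which fixes $F$. So $u(F)$ does not depend on the choice of $S$, and $\mathcal G=\{F:u(F)\ge1/8\}$ is a down-set. The union of two independent copies of $S_{\varepsilon/2}$ is a thinning with parameter at most $\varepsilon$. Thus $\mathbb E\,u(S_{\varepsilon/2})\ge1/4$ and $\mathbb P(S_{\varepsilon/2}\in\mathcal G)\ge1/8$.

The expectation inside the square in (3.2) equals $(\varepsilon/2)^j\,\mathbb P(F\subseteq S)\,u(F)$. Therefore
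$$\sum_{F\in\mathcal G,\,|F|=j}\mathbb P(F\subseteq S)^2\le256\,(64\omega/\varepsilon^2)^j .$$
Let $\varepsilon'=\varepsilon/400$ and $A=S_{\varepsilon'}$. Taking a union of $200$ independent thinnings of the same $S$ shows that $\mathbb P(A\in\mathcal G)\ge8^{-1/200}>3/4$. Moreover,
$$\mathbb E\big[\mathbf 1(A\in\mathcal G)(G_{\varepsilon'}(A)-1)\big]\le256\sum_{j\ge1}(64/400^2)^j<1/4 .$$
By Markov's inequality, $G_{\varepsilon'}(A)\le2$ with probability at least $1/2$. Hence $\varepsilon^\circ\ge c\,\varepsilon^*/400$. ∎

## 6 Related Work

The closest work is that of Elimelech and Huleihel [7]. Their lower bounds expand the second moment over subgraphs, as in (4.1). Their tests use the edge count, the maximum degree and a scan, which correspond to the three terms of $B$. Corollary 4.1 removes the restrictions on $\Gamma$ in their sparse and critical regimes.

Addario-Berry, Broutin, Devroye and Lugosi [2] study general classes of sets in Gaussian noise. They bound the risk from below through the overlap of two random members, following Ingster's method [10]. Conditioning before taking the second moment is standard as well, and is central to the work of Arias-Castro and Verzelen on dense subgraphs [3, 15]. Theorem 5.1 shows that conditioning on the planted cells alone always suffices, up to a constant factor in $q-p$.

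Particular shapes admit finer results than ours. Examples are paths, stars and trees [13], and matchings and spanning trees [1]. For tiles of arbitrary shape, Chhor and Knight obtain explicit rates in sufficiently dense Bernoulli noise [6] and in Gaussian noise [11]. Corollary 5.1 needs no density assumption, although its answer is not in closed form.

Signed subgraph counts are established test statistics [5]. Yu, Zadik and Zhang [16] identify the best ones of constant degree for any planted graph in dense noise. The extremal property of Legendre polynomials is classical. The new step in Lemma 3.1 is to combine these tools with a monotone acceptance region, which controls all degrees at once.

Recovering an arbitrary planted graph is a different task, with different thresholds. It is studied in [9, 12, 14].

## 7 Conclusions

The overlap of two random patterns determines, up to a constant factor, how much noise hides a fully planted pattern. It also locates the threshold of every graph in the sparse regime and, on the polynomial scale, in the critical regime. For other noise parameters, the overlap must be computed after discounting atypical thinnings.

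Two questions remain. One is a closed form for $\varepsilon^\circ$ which covers all shapes and noise levels. The other is for which patterns an efficient test reaches the threshold, since the test in Lemma 3.1 averages over the whole class.
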